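# Mean Values on Riemannian Manifolds Without Cut Locus: Symmetry Can Force Every Mean Far from the Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a complete Riemannian manifold without cut locus, two measurements have a unique midpoint and every exponential chart is global. We show that this is not enough to average data. For every $m\ge3$ and every $\kappa<(m-1)/2$, we construct such a manifold, of dimension depending on $m$ and $\kappa$, containing $m$ points at mutual distance 1. Any mean of these points that ignores their order and commutes with isometries lies at distance more than $\kappa$ from all of them. The underlying result is a lower bound on the distance from an orbit to the fixed points of a finite group, and this bound is optimal for 2-groups.

The main tool is that every simple reversible Finsler metric on a ball is an equivariant Gromov–Hausdorff limit of convex domains in higher-dimensional Riemannian manifolds without cut locus. It also shows that every finite metric space with strict triangle inequalities embeds isometrically in such a manifold.

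## 1. INTRODUCTION

To summarize several measurements of a vector, one takes their arithmetic mean. The result does not depend on the order of the measurements, it follows them under a rigid motion, and its distance to each of them is at most the diameter of the sample.

On a Riemannian manifold, one uses instead the global or local minima of the variance, called Fréchet and Karcher means [11, 16]. The cut locus is an obvious obstacle: two antipodal points of a sphere have no preferred mean. Pennec [16, Theorem 1] singles out manifolds without cut locus as the case where the Euclidean picture should persist, with a variance of constant positive Hessian. That Hessian formula is the flat one, and Kendall's propeller [12] shows that a domain with unique geodesics can carry a distribution with several Karcher means. One could still hope that the fault lies with the variance, and that another definition gives a good mean whenever there is no cut locus. For two measurements, the midpoint does.

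We prove that no definition does. On suitable manifolds without cut locus, the first two properties of the arithmetic mean are incompatible with the third, by a factor growing linearly with the sample size (Theorem 3). No continuity or minimization property of the mean is assumed. The manifolds, and their dimensions, depend on the sample size.

The rest of this section fixes the geometric vocabulary. Section 2 relates means to fixed points, proves an upper bound for 2-groups, and approaches that bound with a Finsler metric. Section 3 turns simple Finsler metrics into Riemannian ones without creating a cut locus. Section 4 draws the consequences for means and distances.

### 1.1. Manifolds without cut locus

All manifolds are smooth, connected and finite-dimensional. A *manifold without cut locus* is a complete Riemannian manifold whose exponential map at every point is a diffeomorphism. By the Cartan–Hadamard theorem, it is equivalent to be complete, simply connected and without conjugate points. Two points are then joined by a unique geodesic, and the squared distance is smooth. This class is stable under scaling and Riemannian products.

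### 1.2. Finsler metrics and simple domains

Let $D$ be the closed unit ball of a Euclidean space $V$ of dimension $n\ge2$. A *Finsler metric* is a function $F(x,v)$, defined for $x$ near $D$, such that for $v\ne0$ it is smooth and positive and $\partial_v^2F^2$ is positive definite. We always require reversibility: $F(x,tv)=|t|F(x,v)$. The distance $d_F$ is the infimum of the lengths of curves in $D$.

The dual norm is $F^*(x,p)=\max_{v\neq0}\langle p,v\rangle/F(x,v)$. The *momentum* of $v$ is $p=\frac12\partial_vF^2$. It satisfies
$$v=\tfrac12\partial_pF^{*2},\qquad \langle p,v\rangle=F(x,v)^2=F^*(x,p)^2 .$$
Geodesics have constant speed and are the critical points of the energy $\int F^2dt$.

A compact domain diffeomorphic to a ball, Finsler or Riemannian, is *simple* if:

- **(S1)** its boundary is strictly convex: a defining function, negative inside, has positive second derivative along nonconstant geodesics at their points of tangency;
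- **(S2)** the geodesic segments contained in it have bounded length;
- **(S3)** none of these segments has conjugate endpoints.

We use three standard facts (see [2] for the variational theory). By (S1), shortest curves in the domain exist, and locally shortest curves are geodesics. By (S3), the second variation of the energy with fixed endpoints is positive definite on $H^1_0$. Finally, simplicity is open in the $C^\infty$ topology, by continuous dependence of geodesics and Jacobi fields.

If $F$ is defined on all of $V$ and all straight segments are shortest curves, then $D$ is simple. Indeed, the geodesics are the straight lines, and they have no conjugate points because they minimize indefinitely.

## 2. MEAN VALUES AND SYMMETRY

### 2.1. What is required of a mean

**Definition 1 (Mean)** *A mean of $m$ points on a Riemannian manifold $M$ is a map $\mu:M^m\to M$ that is symmetric in its arguments and satisfies $\mu(ga_1,\dots,ga_m)=g\,\mu(a_1,\dots,a_m)$ for every isometry $g$.*

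If an isometry permutes the measurements, it must fix their mean. This is the only property we use, so our results also apply to means defined only for some samples.

**Known positive and negative results** In nonpositive curvature, the Fréchet mean is unique and stays within one diameter of each measurement [11]. Es-Sahib and Heinich [9] and Navas [14] construct a mean with the same bound in Busemann spaces. These results rest on convexity of the distance.

Manifolds without conjugate points need not have this convexity. Gulliver [10] gave examples with focal points. Amar [1] and Lam [13] recently constructed simple manifolds without strictly convex foliations, and [15] gives a closed manifold without conjugate points that has no nonpositively curved metric. These results remove the usual tools for constructing a mean, but they do not exclude a mean obtained in another way.

### 2.2. An upper bound from midpoints

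Let a finite 2-group $G$ act by isometries on a manifold without cut locus, and let $b_0$ have an orbit of $m=2^k$ points. There is a chain of subgroups $H_0\subset\dots\subset H_k=G$, each of index 2 in the next, where $H_0$ is the stabilizer of $b_0$.

Suppose that $b_j$ is fixed by $H_j$. Its orbit under $H_{j+1}$ has at most two points, and their midpoint $b_{j+1}$ is fixed by $H_{j+1}$. If $\delta_j$ is the diameter of $Gb_j$, then $d(b_j,b_{j+1})\le\delta_j/2$, and the triangle inequality gives $\delta_{j+1}\le2\delta_j$. Summing, $d(b_0,b_k)\le(2^k-1)\delta_0/2$.

**Theorem 1 (Upper bound for 2-groups)** *If a finite 2-group acts by isometries on a manifold without cut locus, and $a$ has an orbit of $m$ points and diameter $\delta$, then the group has a fixed point within distance $(m-1)\delta/2$ of $a$.*

This elementary estimate assumes the worst case at every step. We will see that it cannot be improved.

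### 2.3. Example on a Finsler ball: the simplex

We use Busemann's construction of metrics from measures on hyperplanes [6]. Let $m\ge3$ and $V=\{x\in\mathbb R^m:\sum x_k=0\}$, with the symmetric group $\mathfrak S_m$ permuting the coordinates. The points
$$s_i=e_i-\tfrac1m(1,\dots,1)$$
lie in $D$. The hyperplane $\{x_k=-1/(2m)\}$ has $0$ and $s_k$ strictly on one side, and all the other $s_i$ strictly on the other.

Parametrize the hyperplanes $\langle\xi,x\rangle=t$ by $(\xi,t)$ with $|\xi|=1$. Choose a smooth $\mathfrak S_m$-invariant density $f=\sum_kf_k$, where $f_k\ge0$ has mass $1/2$ and is supported on hyperplanes that split our $m+1$ points as the $k$-th hyperplane does. For $\delta>0$, put
$$F(x,v)=\delta|v|+\int_{|\xi|=1}|\langle\xi,v\rangle|\,f(\xi,\langle\xi,x\rangle)\,d\xi .$$
The integral is convex in $v$. It is smooth for $v\neq0$, as one sees by rotating $\xi$ so that the direction of $v$ becomes fixed. Thus $F$ is an invariant Finsler metric.

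By the area formula, the length of a curve is $\delta$ times its Euclidean length, plus the integral against $f$ of its number of intersections with a hyperplane. Straight segments minimize both terms, so $D$ is simple. Two of the $m$ families of hyperplanes separate $s_i$ from $s_j$, while $m-1$ of them separate $s_i$ from $0$. Therefore
$$d_F(s_i,s_j)=1+\delta\sqrt2\quad(i\ne j),\qquad d_F(s_i,0)\ge\frac{m-1}2. \tag{1}$$
The origin is the only point of $V$ fixed by a transitive subgroup of $\mathfrak S_m$.

## 3. FROM FINSLER TO RIEMANNIAN METRICS

Finsler distances can be approximated by Riemannian ones through homogenization [4], but this gives no control of conjugate points. In fact, a periodic Riemannian metric on $\mathbb R^n$ without conjugate points is flat [5].

We proceed by adding variables $y$ that select a Riemannian metric in the variable $x$ and that cost almost nothing to change. A geodesic then selects the metric best suited to its direction. Conjugate points will be controlled by the joint convexity of $\langle A^{-1}v,v\rangle$ in $(A,v)$. This convexity, and its use with a concave coefficient $A$, are familiar from dynamical optimal transport [3, 8].

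Throughout this section, $F$ is simple on $D$ and invariant under a finite group $G\subset O(V)$.

### 3.1. A maximum of quadratic forms

We first show that $F$ can be approximated in $C^\infty$, on a ball slightly larger than $D$, by invariant metrics of the form
$$F^*(x,p)^2=\Big(\sum_{\alpha=1}^N\langle Q_\alpha(x)p,p\rangle^k\Big)^{1/k}. \tag{2}$$
Here $k,N\ge2$, the matrices $Q_\alpha(x)$ are smooth and positive definite, and $G$ permutes the indices so that $Q_{g\alpha}(gx)=gQ_\alpha(x)g^T$.

For $|p|=1$, consider $q(v)=\langle p,v\rangle^2/F(x,v)^2$ on the unit sphere. It attains its maximum $F^{*2}$ at exactly two antipodal points, which are nondegenerate by strong convexity. Laplace's method, using the Morse lemma with parameters, gives
$$\int_{|v|=1}q(v)^k\,dv=k^{-(n-1)/2}\,c_k(x,p)\,F^*(x,p)^{2k},$$
where $c_k$ converges with all its derivatives to a positive function. The $k$-th root of the integral thus tends to $F^{*2}$ in $C^\infty$.

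For fixed $k$, approximate $dv$ weakly by an invariant finite measure with atoms $v_\alpha$ and masses $m_\alpha>0$. The corresponding sums converge in $C^\infty$. We obtain (2) by taking $Q_\alpha=m_\alpha^{1/k}v_\alpha v_\alpha^T/F(x,v_\alpha)^2$, plus a small multiple of the identity.

Simplicity is open and the distances converge uniformly, so **we assume from now on that (2) holds**.

Let $\Delta=\{y\in\mathbb R^N:y_\alpha>0,\ \sum y_\alpha=1\}$, and put
$$A(x,y)=\sum_\alpha y_\alpha^{1-1/k}\,Q_\alpha(x).$$
Below, $c$ and $C$ denote positive constants that may change from line to line. The Hessian of $y\mapsto\langle A(x,y)p,p\rangle$ is at most $-c|p|^2\,\mathrm{Id}$. By Hölder's inequality, the maximum of this function is $F^*(x,p)^2$. For $p\neq0$, it is attained at the point $y_*(x,p)$ whose coordinates are proportional to $\langle Q_\alpha p,p\rangle^k$. Hence
$$\langle A(x,y)p,p\rangle\le F^*(x,p)^2-c|p|^2\,|y-y_*(x,p)|^2 . \tag{3}$$
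Taking Legendre transforms gives
$$L_0(x,y,v):=\langle A(x,y)^{-1}v,v\rangle\ \ge\ F(x,v)^2. \tag{4}$$

Equality holds in (4) when $y=y_*(x,p)$ and $p$ is the momentum of $v$. Indeed, for this $y$ the nonnegative function $F^{*2}-\langle A\,\cdot,\cdot\rangle$ vanishes at $p$. Its gradient vanishes there too, so $Ap=v$.

### 3.2. The domain and its metric

For $x\in D$, the coordinates of $y_*$ are bounded below by some $y_{\min}>0$. Choose a smooth convex function $\psi\ge0$ on $(0,\infty)$ that vanishes on $[y_{\min},\infty)$ and tends to infinity at $0$. Set
$$\rho(x,y)=|x|^2-1+\sum_\alpha\psi(y_\alpha),\qquad \Omega=\{\rho\le0\}\subset D\times\Delta .$$
This is a smooth compact invariant domain, convex in the ordinary affine sense. For every $x\in D$, it contains the points $(x,y_*(x,p))$ and $(x,y^0)$, where $y^0=(1/N,\dots,1/N)$.

For small $\varepsilon>0$ and for $\Lambda>0$, let $\chi=\varepsilon e^{\Lambda\rho}$. On $\Omega$ we have $0<\chi\le\varepsilon$. We define an invariant Riemannian metric $g_\varepsilon$ near $\Omega$ by its squared norm:
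$$L_\varepsilon=\big\langle(A-\chi\,\mathrm{Id})^{-1}\dot x,\dot x\big\rangle+\frac{\varepsilon^2|\dot y|^2}{1-\chi}. \tag{5}$$

**Convexity of the boundary** On $\partial\Omega$ we have $\chi=\varepsilon$, so the metric there and the outward unit normal $\nu$ do not depend on $\Lambda$. The second fundamental form is the restriction of $\frac12\mathcal L_\nu g_\varepsilon$. Its only term depending on $\Lambda$ is
$$\tfrac12\,\varepsilon\Lambda\,d\rho(\nu)\,\partial_\chi g_\varepsilon ,$$
where $d\rho(\nu)>0$ and $\partial_\chi g_\varepsilon$ is positive definite. We choose $\Lambda=\Lambda(\varepsilon)$ so large that (S1) holds. **The constants in Sections 3.2 to 3.5 depend neither on $\varepsilon$ nor on $\Lambda$.**

**Comparison of distances** The distance $d_\varepsilon$ in $\Omega$ satisfies
$$d_F(x,x')\le d_\varepsilon\big((x,y),(x',y')\big)\le d_F(x,x')+C\varepsilon. \tag{6}$$
The first inequality follows from (4). For the second, lift a shortest $F$-geodesic by setting $y(t)=y_*(x(t),p(t))$. Equality holds in (4) along this lift, and $y(t)$ has bounded Euclidean length. The lift therefore has length at most $d_F(x,x')+C\varepsilon$. We join its ends to the given points by segments with constant $x$, which have length at most $C\varepsilon$. If $x=x'$, one such segment suffices.

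### 3.3. Convexity of the energy

We differentiate $L_\varepsilon$ twice, in affine coordinates, in the direction $(u,w,\dot u,\dot w)$. Primes denote these derivatives. Put
$$p=(A-\chi\,\mathrm{Id})^{-1}\dot x,\qquad r=\dot u-A'p .$$
The second derivative of the first term of (5) is
$$2\big\langle(A-\chi\,\mathrm{Id})^{-1}(r+\chi'p),\,r+\chi'p\big\rangle-\langle A''p,p\rangle+\chi''|p|^2 . \tag{7}$$

The derivatives of $\chi$ are large, but they can be discarded. The first term of (7) is at least
$$2(1-\sqrt\varepsilon)\langle A^{-1}r,r\rangle-C\varepsilon^{-1/2}\chi'^2|p|^2 .$$
Convexity of $\rho$ gives $\chi''\ge\chi'^2/\chi\ge\chi'^2/\varepsilon$. For small $\varepsilon$, expression (7) is thus at least
$$\mathcal Q_\varepsilon:=2(1-\sqrt\varepsilon)\langle A^{-1}r,r\rangle-\langle A''p,p\rangle .$$
Differentiating the second term of (5) in the same way, and using $\chi''\geq 0$, we obtain
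$$L_\varepsilon''\ \ge\ \mathcal Q_\varepsilon+2\varepsilon^2\Big|\dot w+\frac{\chi'\,\dot y}{1-\chi}\Big|^2 . \tag{8}$$

Strong concavity in $y$ gives $-\langle A''p,p\rangle\ge|p|^2(c|w|^2-C|u|^2)$. Also $|r|^2\ge\frac12|\dot u|^2-C|p|^2(|u|^2+|w|^2)$. Adding a sufficiently small multiple of the second inequality to the first yields
$$\mathcal Q_\varepsilon\ \ge\ c\big(|\dot u|^2+|p|^2|w|^2\big)-C|p|^2|u|^2 . \tag{9}$$

**Short geodesics minimize** Consider the energy $E=\int_0^1L_\varepsilon\,dt$ on the convex set of Lipschitz curves in $\Omega$ with given endpoints. We have $|p|\le C|\dot x|$ and $\|u\|_\infty\le\|\dot u\|_2$. By (8) and (9), $E$ is convex on the convex subset $\|\dot x\|_2\le c$, for a small enough $c$.

Since $E$ dominates a fixed multiple of $\|\dot x\|_2^2$, this subset contains every curve of energy at most $\ell_0^2$, for some $\ell_0>0$ independent of $\varepsilon$. A critical point of a convex function is a minimum. Hence *every geodesic segment in $\Omega$ of length at most $\ell_0$ is a shortest curve in $\Omega$.*

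### 3.4. Limits of geodesics

Let $\varepsilon_j\to0$, and let $(x_j,y_j):[0,1]\to\Omega$ be geodesics of $g_{\varepsilon_j}$ with lengths $\ell_j\to\ell\in(0,\infty)$. The velocities $\dot x_j$ are bounded. Along a subsequence, $x_j\to x$ uniformly and $\dot x_j\to\dot x$ weakly in $L^2$.

By Section 3.3 and (6), $d_F(x(s),x(t))=\ell|t-s|$ whenever $|t-s|$ is small. Thus $x$ is an $F$-geodesic of length $\ell$.

This proves (S2) for small $\varepsilon$. Indeed, if $T$ bounds the lengths of $F$-geodesics in $D$, there cannot be a sequence of $g_{\varepsilon_j}$-geodesics of length $T+1$.

We also need convergence of the added variables. Let $p(t)\neq0$ be the momentum of $\dot x(t)$, and let $A_j=A(x_j,y_j)$. Completing the square and using (3),
$$\begin{aligned}\ell_j^2&\ge\langle A_j^{-1}\dot x_j,\dot x_j\rangle\\&\ge2\langle p,\dot x_j\rangle-F^*(x_j,p)^2+c|p|^2|y_j-y_*(x_j,p)|^2+c|\dot x_j-A_jp|^2 .\end{aligned}$$
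The integral of the first two terms on the last line tends to $2\ell^2-\ell^2=\ell^2$. The integrals of the other two therefore tend to zero. Writing $p_j=(A_j-\chi_j\mathrm{Id})^{-1}\dot x_j$ and extracting again, we obtain
$$y_j\to y_*(x,p)\quad\text{and}\quad p_j\to p\qquad\text{boundedly and almost everywhere.} \tag{10}$$

### 3.5. Absence of conjugate points

Suppose that (S3) fails along a sequence $\varepsilon_j\to0$. We then have geodesics $(x_j,y_j)$ on $[0,1]$, of bounded lengths $\ell_j$, with nonzero Jacobi fields $(u_j,w_j)$ vanishing at both ends. The second variation $\int L''_{\varepsilon_j}dt$ vanishes on these fields.

If $u_j\equiv0$, then (8) and (9) force $\dot w_j+\chi'\dot y_j/(1-\chi)=0$. This is a homogeneous linear equation for $w_j$ with $w_j(0)=0$, so $w_j\equiv0$ as well. We may therefore normalize $\|u_j\|_\infty=1$.

Set $z_j=|p_j|w_j$. Since $\int\mathcal Q_{\varepsilon_j}dt\le0$, inequality (9) gives
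$$1\le\|\dot u_j\|_2^2+\|z_j\|_2^2\le C\ell_j^2 .$$
The lengths stay away from zero, so Section 3.4 applies to a subsequence. We can also assume that $(\dot u_j,z_j)\to(\dot u,z)$ weakly in $L^2$ and $u_j\to u$ uniformly. In particular, $u\in H^1_0$ is nonzero.

As a quadratic form in $(u,\dot u,z)$, the expression $\mathcal Q_{\varepsilon_j}$ has bounded coefficients, which are continuous functions of $\varepsilon_j,x_j,y_j,p_j$ and $p_j/|p_j|$. (Where $p_j=0$, we have $z_j=0$ and may use any unit vector.) By (10), these coefficients converge almost everywhere. The integrals of the terms containing a factor $u_j$ therefore converge.

The remaining terms form a positive quadratic form in $(\dot u_j,z_j)$, by (9). Write it as $|B_j(\dot u_j,z_j)|^2$, using its positive square root $B_j$. The $B_j$ converge boundedly almost everywhere to some $B$, so $B_j(\dot u_j,z_j)$ converges weakly to $B(\dot u,z)$. Lower semicontinuity of the norm gives
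$$\int_0^1\mathcal Q_0\,dt\le0, \tag{11}$$
where $\mathcal Q_0$ is taken at $(x,y_*(x,p),p)$ and evaluated on $u$, $\dot u$ and $w=z/|p|$.

Now $\mathcal Q_0$ is exactly $L_0''$. By (4), the function $L_0-F^2$ is nonnegative and vanishes at $(x,y_*,\dot x)$, so its Hessian there is nonnegative. Thus $\mathcal Q_0\ge(F^2)''$ pointwise. Inequality (11) then says that the second variation of the $F$-energy is nonpositive on $u\neq0$. This contradicts the simplicity of $F$.

Hence $(\Omega,g_\varepsilon)$ is simple for all small $\varepsilon$.

### 3.6. A complete extension

We fix such an $\varepsilon$, on which constants may now depend, and attach an end of very negative curvature. Chen, Erchenko and Gogolev [7] use this idea to embed simple manifolds in closed Anosov manifolds. We give a direct argument, since we need to preserve the action of $G$.

**An estimate inside the domain** Let $I(J)=\int\big(|J'|^2-\langle R(J,\dot\gamma)\dot\gamma,J\rangle\big)$ be the index form on normal fields along a unit speed geodesic. There is $\lambda_0>0$ such that, on every geodesic segment $[0,\ell]\to\Omega$,
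$$I(J)\ge-\lambda_0\big(|J(0)|^2+|J(\ell)|^2\big). \tag{12}$$
For short segments, this follows from the curvature bound and from $\sup|J|^2\le2|J(0)|^2+2\ell\int|J'|^2$. The other segments form a compact family by (S2). On each of them, (S3) implies that $I$ is minimized, for given end values, by the unique Jacobi field with these values. This field depends continuously on the data, which gives (12).

**The end** In normal coordinates near $\partial\Omega$, the metric is $dt^2+h_t$, with $t>0$ outside. Replace $h_t$ by $h_{\vartheta(t)}$, where $\vartheta$ is smooth and nondecreasing, equal to $t$ near $0$, and eventually equal to a small constant. This gives an invariant family, still denoted $h_t$, for all $t\geq0$. By (S1), its shape operator $S=\frac12h_t^{-1}\partial_th_t$ satisfies $S\ge0$ everywhere, and $S\ge c_0>0$ on some interval $[0,t_0]$.

For $\lambda\ge c_0$ and $0<\eta<t_0$, choose a smooth nondecreasing function $\beta$, equal to $0$ for $t\le0$ and to $\lambda$ for $t\ge\eta$. Put $\phi(t)=\int_0^t\beta$. On
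$$M=\Omega\cup\big(\partial\Omega\times[0,\infty)\big),$$
we extend $g_\varepsilon$ by $dt^2+e^{2\phi}h_t$. This manifold is smooth, complete and simply connected, and $G$ acts on it by isometries. Since $e^{2\phi}h_t$ increases with $t$, the projection $M\to\Omega$ along the normal rays is 1-Lipschitz. In particular, the distance of $M$ restricts to $d_\varepsilon$ on $\Omega$.

The level sets of $t$ have shape operator $S+\beta\ge c_0$. By the Riccati equation, the radial curvature operator is $-\partial_t(S+\beta)-(S+\beta)^2\le C-\beta^2$. By the Gauss equation, tangential planes also have curvature at most $C-\beta^2$. By the Codazzi equation, the mixed components are bounded independently of $\beta$, because $\beta$ is constant on each level set. All sectional curvatures of the end thus satisfy
$$K\le C-\beta^2,$$
with $C$ independent of $\lambda$ and $\eta$. We fix $\lambda>4\lambda_0$ so large that $K\le-\lambda^2/4$ for $t\ge\eta$.

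**Geodesics of the extension** Along a unit speed geodesic in the end, $\ddot t\ge c_0(1-\dot t^2)$. Hence $e^{c_0t}$ has second derivative at least $c_0^2$. It follows that a geodesic leaving $\Omega$ never returns. Moreover, on each connected part of a geodesic outside $\Omega$, the time $\tau$ spent in $\{t\le\eta\}$ is at most $C\sqrt\eta$.

Let $J\neq0$ be a compactly supported, piecewise smooth normal field along a complete geodesic. On a half-line outside $\Omega$, we have $\int\big(|J'|^2+\frac{\lambda^2}4|J|^2\big)\ge\frac\lambda2\sup|J|^2$. The contribution of this half-line to $I(J)$ is therefore at least
$$\Big(\frac\lambda2-\big(C+\tfrac{\lambda^2}4\big)\tau\Big)\sup|J|^2\ \ge\ \frac\lambda4\sup|J|^2, \tag{13}$$
once $\eta$ is small enough.

If the geodesic misses $\Omega$, we split it into two half-lines, and (13) gives $I(J)>0$. Otherwise, it consists of a compact segment in $\Omega$ and two half-lines. Then (12) and (13) give $I(J)>0$ unless $J$ vanishes on both half-lines, in which case $I(J)>0$ by (S3).

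Thus $M$ has no conjugate points, and hence no cut locus. Let $\iota(x)=(x,y^0)$, and let $\pi$ be the projection $M\to\Omega$ followed by $(x,y)\mapsto x$. Combining (6) with the approximation of Section 3.1, we have proved the following result.

**Theorem 2 (Riemannian realization of Finsler metrics)** *Let $F$ be a simple reversible Finsler metric on $D$, invariant under a finite group $G\subset O(V)$, and let $\delta>0$. There exist a manifold without cut locus $M$ with an isometric action of $G$, a compact invariant geodesically convex domain $\Omega\subset M$, and continuous equivariant maps $\iota:D\to\Omega$ and $\pi:M\to D$ with $\pi\circ\iota=\mathrm{id}$, such that*
$$d(a,b)\ge d_F(\pi a,\pi b)-\delta\quad\text{for }a,b\in M,$$
$$d(a,b)\le d_F(\pi a,\pi b)+\delta\quad\text{for }a,b\in\Omega .$$

In particular, the domains $\Omega$ converge to $(D,d_F)$ in the Gromov–Hausdorff sense as $\delta\to0$.

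## 4. MEANS AND DISTANCES WITHOUT CUT LOCUS

### 4.1. Every mean can be far from the data

Apply Theorem 2 to the example of Section 2.3, with $G=\mathfrak S_m$ and the same small $\delta$. Put $a_i=\iota(s_i)$. These points are distinct and permuted by the group, so their mutual distances are equal. By (1), the common distance is at most $1+3\delta$.

If $b\in M$ is fixed by a transitive subgroup, then so is $\pi(b)$, which forces $\pi(b)=0$. Hence $d(b,a_i)\ge(m-1)/2-\delta$ for every $i$. Taking $\delta$ small and rescaling the metric, we obtain our main result.

**Theorem 3 (Distant means)** *Let $m\ge3$ and $\kappa<(m-1)/2$. There exist a manifold without cut locus $M$, points $a_1,\dots,a_m\in M$ at mutual distance 1, and an isometric action of $\mathfrak S_m$ with $\sigma a_i=a_{\sigma(i)}$, such that every point fixed by a transitive subgroup is at distance more than $\kappa$ from each $a_i$. In particular, every mean on $M$ satisfies*
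$$d\big(\mu(a_1,\dots,a_m),\,a_i\big)>\kappa\qquad\text{for all }i .$$

A finite group acts transitively on itself, so we can compare this bound with Theorem 1. For the group of order 2, the lower bound is given by the reflection of the real line.

**Corollary 1 (Optimal constant)** *Let $G$ be a finite 2-group. The smallest constant $C_G$ such that*
$$d(a,\mathrm{Fix}\,G)\le C_G\,\mathrm{diam}(Ga)$$
*for every isometric action of $G$ on a manifold without cut locus and every point $a$ is $C_G=(|G|-1)/2$.*

### 4.2. Fréchet means and the gradient descent

Take $m\ge4$ and $1<\kappa<(m-1)/2$, and consider the sample constructed above. Its variance $\sigma^2(b)=\frac1m\sum_i d(b,a_i)^2$ is smooth, proper and invariant.

At $a_1$ the variance is less than 1, whereas it exceeds $\kappa^2$ at every point with a transitive stabilizer. The stabilizer of a Fréchet mean is therefore intransitive, and so has index at least $m$. Thus *the sample has at least $m$ Fréchet means*. The same argument applies to the median, and to the central values of any order $\alpha\in(0,\infty]$.

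The fixed set of $\mathfrak S_m$ is closed and contains $\iota(0)$. Let $b$ minimize the variance on this set. The gradient at $b$ is an invariant vector, so the geodesic it generates is fixed pointwise. By minimality, this gradient vanishes:
$$\sum_i\exp_b^{-1}(a_i)=0 .$$
Hence the barycentric equation has a solution at more than $\kappa$ diameters from every measurement. The gradient descent of [16] is stationary at this point, although its variance is more than $\kappa^2$ times the minimum.

### 4.3. Possible distances between measurements

Let $\mathcal C\subset\mathbb R^{m(m-1)/2}$ be the set of vectors $(d(a_i,a_j)^2)_{i<j}$ obtained from $m$ points in manifolds without cut locus. Scaling and products show that $\mathcal C$ is convex.

Any metric $(d_{ij})$ on $m$ points is realized, for the maximum norm on $\mathbb R^m$, by Fréchet's embedding $i\mapsto(d_{i1},\dots,d_{im})$. After scaling, the image lies in $D$. The maximum norm is a limit of the norms $\|v\|_{2k}+|v|/k$, which are simple Finsler metrics by Section 1.2. By Theorem 2, the vector $(d_{ij}^2)$ belongs to the closure of $\mathcal C$.

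Metrics satisfying $d_{ik}<d_{ij}+d_{jk}$ for all distinct $i,j,k$ form an open set. A convex set in finite dimension contains the interior of its closure, so these metrics are realized exactly.

**Theorem 4 (Arbitrary distances)** *Every finite metric space with strict triangle inequalities embeds isometrically in a manifold without cut locus.*

Some restriction on the equality cases is necessary: the graph metric of a cycle of length 4 would give two midpoints to the same pair.

## 5. DISCUSSION

The absence of a cut locus makes the exponential chart global, but it carries very little metric information. By Theorem 4, it imposes no closed condition on the distances within a sample beyond the triangle inequality. By Theorem 3, it does not ensure that a mean respecting the symmetries can be found near the data. General guarantees for such a mean must therefore use further information, such as curvature bounds or convexity of balls.

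Our construction does not control the dimension or the curvature. Optimality of the constant is proved only for fixed points of 2-groups. For other groups we obtain only the lower bound. In particular, we do not settle whether the ratio is bounded for the group of order 3, or whether every finite isometry group of a manifold without cut locus has a fixed point.
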